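\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.}\quad}{\hfill$\blacksquare$\par\medskip}
\newcommand{\Ch}{\mathit{Ch}}

\begin{document}

\begin{center}
{\large A SHARP COALITIONAL MANIPULABILITY THEOREM FOR MATCHING MODELS WITH
SUBSTITUTABLE PREFERENCES}\vspace{0.3in}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textsc{abstract:} Under substitutability and the law of aggregate
demand, one worker can manipulate a stable rule whenever it does not select
the worker-optimal stable matching (Manasero and Oviedo, 2022). We determine
exactly how many workers are needed, in the worst case, under
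substitutability alone. Here a coalition manipulates if some member gains and
none loses. With $n\geq 2$ firms and $m\geq 2$ workers, the number is
$m-\max\{\lceil m/n\rceil,\lfloor\sqrt m+\frac12\rfloor\}$ if each worker
takes at most one job, $\min\{n,m\}-1$ if each firm hires at most one worker,
and $m-\lceil m/\binom{n}{\lfloor n/2\rfloor}\rceil$ in the many-to-many
model. At most that many workers can always secure their best stable partners
under every stable rule. In some markets with two stable matchings, no
smaller coalition can manipulate the firm-optimal rule at all. We also give a
many-to-many market with several stable matchings, and a stable rule, for
which no coalition of any size can make all its members strictly better
off.\medskip

\noindent\textsc{keywords:} Matching, Stable rule, Coalitional manipulation,
Substitutability, Law of aggregate demand.

\section{Introduction}

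In a two-sided matching market, firms and workers report their preferences
over sets of partners and a rule decides who works for whom. The model is
\emph{many-to-many} if agents on both sides may have several partners,
\emph{many-to-one} if only those on one side may, and a \emph{marriage model}
if nobody may.

The rule is normally asked to select a \emph{stable} matching, one that no
agent and no firm-worker pair wishes to alter. Such a matching exists when
preferences are \emph{substitutable} (Kelso and Crawford, 1982; Roth, 1984),
and then each side has an optimal stable matching. If preferences also
satisfy the \emph{law of aggregate demand} (LAD), every agent has the same
number of partners in all stable matchings (Alkan, 2002). Without LAD this
invariance fails (Hatfield and Milgrom, 2005).

Two kinds of results describe how workers can exploit a stable rule that does
not give them their optimal stable matching.

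The first is the \textbf{General Manipulability Theorem}: \textit{a worker
who does not receive his best stable set of partners can gain by misreporting
on his own, and so can a firm in the same position.} It goes back to Gale and
Sotomayor (1985a) in the marriage model. Sotomayor (1996, 2012) established
it for college admissions, and Manasero and Oviedo (2022) for the
many-to-many model with substitutability and LAD. It implies the
\textbf{General Impossibility Theorem}: \textit{if a market has several
stable matchings, every stable rule can be manipulated there by some agent.}
Manasero and Oviedo also show that LAD cannot simply be dropped. In their
Example~2, with two firms and four workers, no worker can manipulate the
firm-optimal rule alone. Two workers can, however, and so the example leaves
open the possibility that the theorem survives for pairs, or for coalitions
of some other small size.

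The second kind concerns \textbf{forcing the optimal stable matching}. In the
marriage model, the workers acting together can impose their optimal stable
matching (Gale and Sotomayor, 1985a). With $m$ agents on each side, Ndiaye,
Norin and Vetta (2021) prove that $\lfloor m/2\rfloor$ workers always suffice
for this and are sometimes needed. Gonczarowski (2014) obtains the same tight
bound on the number of workers who must declare some firm unacceptable. For
coalitions in other settings, see Jaramillo, Kay\i\ and Klijn (2014) and
Gonczarowski and Friedgut (2013). We know of no earlier tight bound on the
size of a manipulating coalition when LAD fails.

In this paper we find that size exactly. For $n\geq 2$ firms and $m\geq 2$
workers with substitutable preferences, define $\kappa(n,m)$ as follows.
\begin{equation}\label{kappa}
\renewcommand{\arraystretch}{1.6}
\begin{array}{ll}
\text{Model} & \kappa(n,m)\\ \hline
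\text{I. Workers have at most one partner} &
m-\max\bigl\{\lceil m/n\rceil,\ \lfloor\sqrt m+\tfrac12\rfloor\bigr\}\\
\text{II. Firms have at most one partner} & \min\{n,m\}-1\\
\text{III. Many-to-many} &
m-\bigl\lceil m\big/\binom{n}{\lfloor n/2\rfloor}\bigr\rceil
\end{array}
\end{equation}
Model II is Model I with the names of the sides exchanged, so both sides of
the many-to-one model are covered.

Theorem \ref{upper} and Corollary \ref{gmt} say that some coalition of at
most $\kappa(n,m)$ workers can always secure its best stable partners,
whichever stable rule is used. Theorem \ref{lower} gives, for all $n,m\geq2$,
a market with exactly two stable matchings in which a coalition with fewer
workers cannot manipulate the firm-optimal rule. This holds even if it
recruits firms and only one of its members has to gain. For instance, with
$10$ firms and $90$ workers a manipulation may need $81$ workers in Model I
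and $89$ in Model III, where LAD would bring the number down to one. In the
marriage model, gaining something takes one worker and forcing the optimum
may take half of them. Under substitutability alone the two worst cases
coincide.

Two more examples rule out other improvements. Half of the workers may be
needed when only one firm violates LAD, by one unit and at one set. And for
arbitrary stable rules in the many-to-many model, one cannot ask that every
member gain strictly, whatever the size of the coalition.

Section 2 describes the model, and Section 3 the matching game and the known
results that we use. Section 4 proves the upper bounds. Section 5 constructs
the markets that attain them and the two further examples. Section 6
concludes.

\section{The Model}

Let $F$ be a set of $n\geq 2$ firms and $W$ a disjoint set of $m\geq 2$
workers. Every agent $a\in F\cup W$ has a strict linear order $\succ_a$ on
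the subsets of the opposite side, with weak version $\succeq_a$. We write
$\succ$ for the profile of these orders. A set is \emph{acceptable} to $a$ if
$a$ prefers it to $\emptyset$. We describe a preference by listing its
acceptable sets from best to worst, and we omit braces when no confusion can
arise. An agent has \emph{quota one} if all its acceptable sets are
singletons, and is \emph{idle} if it has no acceptable set.

The \emph{choice set} $\Ch_a(S)$ is the $\succ_a$-best subset of $S$. It
always satisfies
\begin{equation}\tag{C}
\Ch_a(S)\subseteq S'\subseteq S\ \Longrightarrow\ \Ch_a(S')=\Ch_a(S).
\end{equation}

\begin{definition}
The preference $\succ_a$ is \textbf{substitutable} if
\begin{equation}\tag{S}
b\in\Ch_a(S)\text{ and }b\in S'\subseteq S\ \Longrightarrow\ b\in\Ch_a(S').
\end{equation}
It satisfies the \textbf{law of aggregate demand} if
$|\Ch_a(S')|\leq|\Ch_a(S)|$ whenever $S'\subseteq S$.
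\end{definition}

All preferences in this paper, true or reported, are substitutable. A profile
is \emph{admissible} in Model I if every worker has quota one, and in Model
II if every firm has quota one. In Model III every substitutable profile is
admissible.

\begin{definition}
A \textbf{matching} $\mu$ gives each firm $f$ a set $\mu(f)\subseteq W$ and
each worker $w$ a set $\mu(w)\subseteq F$, with $w\in\mu(f)$ exactly when
$f\in\mu(w)$. It is \textbf{individually rational} if $\Ch_a(\mu(a))=\mu(a)$
for all $a$. A pair $(f,w)$ with $w\notin\mu(f)$ \textbf{blocks} $\mu$ if
$w\in\Ch_f(\mu(f)\cup w)$ and $f\in\Ch_w(\mu(w)\cup f)$. An individually
rational matching that no pair blocks is \textbf{stable}.
\end{definition}

Following Blair (1988), we write $S\succeq^B_a S'$ if $S=\Ch_a(S\cup S')$,
and $S\succ^B_aS'$ if in addition $S\neq S'$. The relation $\succeq_a^B$ is
antisymmetric, and it implies $\succeq_a$.

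\begin{remark}\label{tau}
Put $\tau(n,m)=\max\{\lceil m/n\rceil,\lfloor\sqrt m+\frac12\rfloor\}$. This
is the least integer $t\geq0$ with $m\leq nt$ and $m\leq t(t+1)$. Indeed, for
an integer $t\geq 0$ the last inequality is equivalent to
$t>\sqrt m-\frac12$.
\end{remark}

\section{Matching Game: Preliminaries}

Fix one of the three models. A \emph{stable rule} $h$ assigns to every
admissible profile $\succ$ a matching $h(\succ)$ that is stable at $\succ$.
In the game induced by $h$, agents report preferences and evaluate the
outcome with their true ones.

\begin{definition}
A nonempty coalition $Q\subseteq F\cup W$ \textbf{manipulates} $h$ at $\succ$
if there is an admissible profile $\succ'$, equal to $\succ$ outside $Q$,
such that $h(\succ')(a)\succeq_a h(\succ)(a)$ for all $a\in Q$, with strict
preference for at least one $a\in Q$. It manipulates \textbf{strictly} if the
preference is strict for all $a\in Q$.
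\end{definition}

The \emph{deferred acceptance algorithm} with firms proposing runs in steps.
At each step, every firm makes offers to its choice set from the workers who
have not yet rejected it. Every worker keeps his choice set from the firms
making him an offer at that step, and rejects the others. The algorithm stops
at the first step without rejections. By (S), an offer that is kept is
repeated at the next step.

We use the following known results.

\begin{proposition}\label{known}
a) \textbf{(Roth, 1984; Blair, 1988)} At a substitutable profile $\succ$, the
algorithm ends with a stable matching $\mu_F=\mu_F(\succ)$. Every stable
matching $\mu$ satisfies $\mu_F(f)\succeq^B_f\mu(f)$ for all $f\in F$ and
$\mu(w)\succeq^B_w\mu_F(w)$ for all $w\in W$. Exchanging the sides gives a
stable matching $\mu_W=\mu_W(\succ)$ with the symmetric properties.\newline
b) \textbf{(McVitie and Wilson, 1970; Gale and Sotomayor, 1985b)} If all
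agents have quota one, the same agents are matched in every stable
matching.\newline
c) \textbf{(de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk, 1951)} The
subsets of an $n$-element set can be partitioned into
$\binom{n}{\lfloor n/2\rfloor}$ chains, that is, families totally ordered by
inclusion.
\end{proposition}

The \emph{firm-optimal rule} is $h_F(\succ)=\mu_F(\succ)$. Written without an
argument, $\mu_F$ and $\mu_W$ refer to the true profile, and so do $\Ch_a$
and $\succeq_a^B$.

\section{Coalitional Manipulability Property}

Throughout this section, $\succ$ is an admissible profile and $\mu$ is stable
at $\succ$.

Our coalitions use the strategy of Manasero and Oviedo (2022). The
\emph{restricted preference} $\succ_w|_{\mu(w)}$ ranks the subsets of
$\mu(w)$ as $\succ_w$ does and makes every other set unacceptable. By (S),
its choice from $S$ is $S\cap\mu(w)$. For $C\subseteq W$, let $\succ^C$ be
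the profile in which each $w\in C$ reports $\succ_w|_{\mu(w)}$ and all other
agents are truthful. It is admissible.

\begin{definition}
A set $C\subseteq W$ \textbf{enforces} $\mu$ if $\mu_F(\succ^C)=\mu$.
\end{definition}

Part (a) of the next lemma is Lemma 1 of Manasero and Oviedo, for several
agents at once.

\begin{lemma}\label{basic}
Let $C\subseteq W$ and $\nu=\mu_F(\succ^C)$. Call a firm $f$
\textbf{captured} if $\nu(f)\not\subseteq\mu(f)$.
\begin{enumerate}
\item[a)] $\mu$ is stable at $\succ^C$.
\item[b)] $\nu(w)\subseteq\mu(w)$ for $w\in C$, $\mu(w)\succeq_w^B\nu(w)$ for
$w\in W\setminus C$, and $\nu(f)\succeq_f^B\mu(f)$ for $f\in F$.
\item[c)] Every firm with $\nu(f)\neq\mu(f)$ is captured.
\item[d)] If $C$ enforces $\mu$ and $\lambda$ is stable at $\succ^C$, then
$\lambda(w)=\mu(w)$ for $w\in C$ and $\lambda(w)\succeq^B_w\mu(w)$ for
$w\in W\setminus C$.
\end{enumerate}
\end{lemma}

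\begin{proof}
At $\succ^C$, a member $w$ of $C$ keeps all of $\mu(w)$ and chooses no other
firm. The other preferences are unchanged, which gives (a). Part (b) follows
from the individual rationality of $\nu$ and Proposition \ref{known}(a) at
$\succ^C$. If $\nu(f)\subseteq\mu(f)$, then
$\nu(f)=\Ch_f(\nu(f)\cup\mu(f))=\Ch_f(\mu(f))=\mu(f)$, which gives (c).
Part (d) is again Proposition \ref{known}(a) at $\succ^C$; for $w\in C$ it
reads $\lambda(w)=(\lambda(w)\cup\mu(w))\cap\mu(w)$.
\end{proof}

A worker who has the same partners at $\mu$ and at $\mu_F$ is never needed.

\begin{lemma}\label{prune}
If $C$ enforces $\mu$, then so does $C'=\{w\in C:\mu(w)\neq\mu_F(w)\}$.
\end{lemma}

\begin{proof}
Let $D\subseteq W$ and let $\lambda$ be stable at $\succ^D$. We claim that,
when the algorithm is run at the true profile, no worker $w$ rejects a firm
of $\lambda(w)$.

Suppose this holds before some step. Let $w\notin D$, and let $Y$ be the set
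of firms making him an offer at that step. Each $f\in Y$ chooses $w$ from a
set containing $\lambda(f)$, so $w\in\Ch_f(\lambda(f)\cup w)$. By (S), a firm
in $\Ch_w(Y\cup\lambda(w))\setminus\lambda(w)$ would therefore block
$\lambda$ with $w$. So there is none, and (C) gives
\begin{equation}\label{keep}
\Ch_w(Y\cup\lambda(w))=\lambda(w).
\end{equation}
By (S), $w$ keeps every firm of $Y\cap\lambda(w)$. This proves the claim for
$D=\emptyset$, and in particular no worker $w$ ever rejects a firm of
$\mu(w)$. For general $D$ the remaining workers $w\in D$ have
$\lambda(w)\subseteq\mu(w)$, so the induction goes through as well. At the
last step $Y=\mu_F(w)$, and (\ref{keep}) says that
$\lambda(w)\succeq_w^B\mu_F(w)$ for every $w\notin D$.

Now take $D=C'$ and $\lambda=\mu_F(\succ^{C'})$. For $w\in C\setminus C'$ we
get $\lambda(w)\succeq_w^B\mu(w)$, so $\lambda(w)=\mu(w)$ by Lemma
\ref{basic}(b). By the argument for Lemma \ref{basic}(a), $\lambda$ stays
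stable when these workers restrict their preferences too. Thus $\lambda$ is
stable at $\succ^C$, and $\mu(f)\succeq^B_f\lambda(f)$ for all $f$ because
$\mu=\mu_F(\succ^C)$. Lemma \ref{basic}(b) for $C'$ gives the reverse
relation. Hence $\lambda=\mu$.
\end{proof}

We now look for a large set $T$ of workers who can be left out of the
coalition. For Models II and III the following condition is enough.

\begin{proposition}\label{chain}
Let $T\subseteq W$. If the sets $\mu(w)$, $w\in T$, form a chain, then
$W\setminus T$ enforces $\mu$.
\end{proposition}

\begin{proof}
Let $\nu=\mu_F(\succ^{W\setminus T})$ and suppose $\nu\neq\mu$. Let $S$ be
the set of workers $w$ with $\nu(w)\not\subseteq\mu(w)$. By Lemma
\ref{basic}(b,c), $\emptyset\neq S\subseteq T$. Take $w\in S$ with $\mu(w)$
smallest.

If $\mu(w)\subseteq\nu(w)$, then $\mu(w)=\Ch_w(\mu(w)\cup\nu(w))=\nu(w)$,
which is false. So there is $f\in\mu(w)\setminus\nu(w)$. This firm is
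captured, so there is $v\in\nu(f)\setminus\mu(f)$. Then $v\in S$ and
$f\notin\mu(v)$. But $f\in\mu(w)\subseteq\mu(v)$ by the choice of $w$, a
contradiction.
\end{proof}

In Model I, this leaves out the unmatched workers and the staff of one firm,
which may be a single worker in all. To do better we pass to an auxiliary
marriage market, where Proposition \ref{known}(b) is available although LAD
fails in the original one.

Assume that workers have quota one. Let $W_0$ be the set of workers matched
at $\mu$, and write $\mu(S)=\{\mu(w):w\in S\}\subseteq F$ for
$S\subseteq W_0$. For each firm $f$ let
\[
L_f=\{w\in W_0:\ \mu(w)\succ_w f\succ_w\emptyset\ \text{ and }\
w\in\Ch_f(\mu(f)\cup w)\}.
\]
The next construction is the familiar way of extracting a linear order from a
path-independent choice function (Aizerman and Malishevski, 1981).

\begin{lemma}\label{order}
There is a linear order $>_f$ on $L_f$ such that, for every nonempty
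$X\subseteq L_f$, the $>_f$-best member of $X$ belongs to
$\Ch_f(\mu(f)\cup X)$.
\end{lemma}

\begin{proof}
If $\emptyset\neq Y\subseteq L_f$, then $\Ch_f(\mu(f)\cup Y)$ meets $Y$.
Otherwise, by (C), it would equal $\Ch_f(\mu(f)\cup w)$ for any $w\in Y$, and
that set contains $w$. Start with $Y=L_f$. Rank next a member of
$Y\cap\Ch_f(\mu(f)\cup Y)$, delete him from $Y$, and repeat. When the best
member of $X$ is ranked we still have $X\subseteq Y$, so (S) gives the
conclusion.
\end{proof}

For $S\subseteq W_0$, let $\mathbf M(S)$ be the marriage market between $F$
and $S$ in which $f$ and $w$ are mutually acceptable exactly when $w\in L_f$,
firms rank by $>_f$, and workers rank by $\succ_w$. Let $\Gamma(S)$ be the
set of firms matched in its stable matchings. It is well defined by
Proposition \ref{known}(b).

\begin{lemma}\label{gamma}
Let $S\subseteq W_0$ and $v\in W_0\setminus S$.
\begin{enumerate}
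\item[a)] $|\Gamma(S)|\leq|S|$, and $f\notin\Gamma(S)$ if $S\subseteq\mu(f)$.
\item[b)] $\Gamma(S\cup v)$ consists of $\Gamma(S)$ and at most one more
firm.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because matchings of $\mathbf M(S)$ are one-to-one and
$L_f\cap\mu(f)=\emptyset$. For (b), run deferred acceptance in $\mathbf M(S)$
with workers proposing, then let $v$ enter and continue. The usual argument
of Gale and Shapley (1962) shows that the result is stable in
$\mathbf M(S\cup v)$. A matched firm stays matched. After $v$ enters, only
one worker at a time makes a new proposal, and the process ends at the latest
when an unmatched firm accepts one.
\end{proof}

\begin{definition}
A nonempty set $S\subseteq W_0$ is a \textbf{deadlock} if
$\mu(S)\subseteq\Gamma(S)$.
\end{definition}

Thus, in a deadlock, the firm that each member is waiting for is held by
another member.

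\begin{lemma}\label{deadlock}
In Model I, if $T\subseteq W_0$ contains no deadlock, then $W_0\setminus T$
enforces $\mu$.
\end{lemma}

\begin{proof}
Let $\nu=\mu_F(\succ^{W_0\setminus T})$, and suppose that the set $O$ of
captured firms is nonempty. For each firm let
\[
X_f=\{w\in T\cap L_f:\ f\succeq_w\nu(w)\}.
\]

First, $\nu(f)\setminus\mu(f)\subseteq X_f$. Indeed, let
$w\in\nu(f)\setminus\mu(f)$. By Lemma \ref{basic}(b), $w$ is truthful and
$\mu(w)\succ_w f\succ_w\emptyset$. So $w\in W_0$, and hence $w\in T$. Also
$w\in\nu(f)=\Ch_f(\nu(f)\cup\mu(f))$, so $w\in\Ch_f(\mu(f)\cup w)$ by (S).

Second, suppose $X_f\neq\emptyset$ and let $\sigma(f)$ be its $>_f$-best
member. We have $\sigma(f)\in\Ch_f(\mu(f)\cup X_f)$ by Lemma \ref{order}, and
$\nu(f)\subseteq\mu(f)\cup X_f$ by the first step. So (S) gives
$\sigma(f)\in\Ch_f(\nu(f)\cup\sigma(f))$. The worker $\sigma(f)$ is truthful,
likes $f$ at least as much as his assignment at $\nu$, and does not block
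$\nu$ with $f$. Hence $\sigma(f)\in\nu(f)$, while $\sigma(f)\notin\mu(f)$
because $\sigma(f)\in L_f$. Together, the two steps show that
$X_f\neq\emptyset$ exactly when $f\in O$.

Third, let $S=\sigma(O)\subseteq T$. As workers have quota one, $\sigma$ is a
one-to-one matching between $O$ and $S$, made of acceptable pairs of
$\mathbf M(S)$. It is stable there: if $w\in S\cap L_f$ prefers $f$ to his
partner $\nu(w)$, then $w\in X_f$, so $f\in O$ and $\sigma(f)>_fw$. Therefore
$\Gamma(S)=O$.

Finally, no $w\in S$ works for $\mu(w)$ at $\nu$, so $\mu(w)\in O$ by Lemma
\ref{basic}(c). Thus $S$ is a deadlock contained in $T$. This contradiction
shows that $O=\emptyset$, and then $\nu=\mu$.
\end{proof}

\begin{proposition}\label{root}
In Model I, some set of at most $m-\tau(n,m)$ workers enforces $\mu$.
\end{proposition}

\begin{proof}
If $W_0=\emptyset$, the empty set enforces $\mu$ by Proposition \ref{chain}.
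Otherwise let $G$ be a largest set of the form $\mu(f)$, and $s=|G|$. By
Lemma \ref{gamma}(a), $G$ contains no deadlock. Extend $G$ to a maximal set
$T\subseteq W_0$ that contains no deadlock, and let $t=|T|$. We claim that
\begin{equation}\label{cover}
\mu(W_0)\subseteq\mu(T)\cup\Gamma(T).
\end{equation}
Suppose that $v\in W_0$ and $\mu(v)\notin\mu(T)\cup\Gamma(T)$. Then
$v\notin T$, so $S\cup v$ is a deadlock for some $S\subseteq T$. Lemma
\ref{gamma}(a) shows that $S\neq\emptyset$. The firm $\mu(v)$ lies in
$\Gamma(S\cup v)$ but not in $\Gamma(S)\subseteq\Gamma(T)$, so
$\Gamma(S\cup v)=\Gamma(S)\cup\mu(v)$ by Lemma \ref{gamma}(b). Since
$\mu(v)\notin\mu(S)$, it follows that $\mu(S)\subseteq\Gamma(S)$. Then $S$ is
a deadlock in $T$, a contradiction. This proves (\ref{cover}).

We have $|\mu(T)|\leq1+t-s$ and $|\Gamma(T)|\leq t$. So at most $2t+1-s$
firms have employees at $\mu$, and each has at most $s$. Hence
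\[
|W_0|\leq s(2t+1-s)=t(t+1)-(t-s)(t+1-s)\leq t(t+1).
\]
Also $|W_0|\leq ns\leq nt$. With $t'=t+m-|W_0|$, these inequalities give
$m\leq t'(t'+1)$ and $m\leq nt'$. By Remark \ref{tau}, $t'\geq\tau(n,m)$. The
set $W_0\setminus T$ has $m-t'$ members, and it enforces $\mu$ by Lemma
\ref{deadlock}.
\end{proof}

We can now state the first main result, with $\kappa$ as in (\ref{kappa}).

\begin{theorem}\label{upper}
In each of Models I, II and III, let $\mu$ be stable at an admissible profile
$\succ$. Then $\mu$ is enforced by a set $C$ of at most $\kappa(n,m)$
workers such that $\mu(w)\succ_w^B\mu_F(w)$ for all $w\in C$.
\end{theorem}

\begin{proof}
By Lemma \ref{prune} and Proposition \ref{known}(a), it is enough to find an
enforcing set of at most $\kappa(n,m)$ workers. In Model I this is
Proposition \ref{root}. In Model II at most $\min\{n,m\}$ workers are matched
at $\mu$. Apply Proposition \ref{chain} to the set $T$ formed by all
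unmatched workers and one matched worker, if there is any. In Model III, one
of the chains in Proposition \ref{known}(c) contains $\mu(w)$ for at least
$\lceil m/\binom{n}{\lfloor n/2\rfloor}\rceil$ workers $w$. Apply Proposition
\ref{chain} to these workers.
\end{proof}

\begin{corollary}[Coalitional Manipulability Theorem]\label{gmt}
In each of Models I, II and III, let $h$ be a stable rule and $\succ$ an
admissible profile with $h(\succ)\neq\mu_W$. Then a coalition of at most
$\kappa(n,m)$ workers manipulates $h$ at $\succ$, each member $w$ obtaining
$\mu_W(w)$. If $h(\succ)=\mu_F$, the manipulation is strict.
\end{corollary}

\begin{proof}
Take $C$ from Theorem \ref{upper} with $\mu=\mu_W$. By Lemma \ref{basic}(d),
each $w\in C$ obtains $h(\succ^C)(w)=\mu_W(w)\succeq^B_wh(\succ)(w)$. Suppose
that $h(\succ)(w)=\mu_W(w)$ for all $w\in C$. Then $h(\succ)$ is stable at
$\succ^C$, by Lemma \ref{basic}(a) applied to $h(\succ)$. Lemma
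\ref{basic}(d) gives $h(\succ)(w)\succeq_w^B\mu_W(w)$ for all other workers,
so $h(\succ)=\mu_W$, a contradiction. Hence $C$ has a member who gains. If
$h(\succ)=\mu_F$, all members gain by Theorem \ref{upper}.
\end{proof}

\begin{remark}
The gains hold in Blair's order, as they do in the theorem of Manasero and
Oviedo. By Lemma \ref{basic}(d), each worker outside the coalition also does
at least as well as at $\mu_W$.
\end{remark}

\section{Sharpness of the Coalitional Manipulability Theorem}

Our second main result is that none of the three bounds can be lowered, for
any market size.

\begin{theorem}\label{lower}
In each of Models I, II and III, and for all $n,m\geq2$, there is an
admissible profile with exactly two stable matchings at which every coalition
that manipulates $h_F$ contains at least $\kappa(n,m)$ workers.
\end{theorem}

Examples 1, 2 and 3 prove the theorem, one model each. They are built so that
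a coalition has only one outcome to aim for.

\begin{definition}
A profile is \textbf{polarized} if there are distinct individually rational
matchings $\alpha$ and $\beta$ such that:
\begin{enumerate}
\item[i.] every firm has its best set at $\alpha$, and every worker has his
best set at $\beta$;
\item[ii.] $\alpha(f)\neq\beta(f)$ for every firm $f$ that is not idle;
\item[iii.] $\alpha$ and $\beta$ are the only matchings $\nu$ with
$\Ch_f(\nu(f))=\nu(f)$ for all $f\in F$ and $\nu(w)\succeq_w\alpha(w)$ for
all $w\in W$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{polar}
At a polarized profile, the only stable matchings are $\mu_F=\alpha$ and
$\mu_W=\beta$. If $Q$ manipulates $h_F$ there by means of $\succ'$, then
$h_F(\succ')=\beta$ and every firm in $Q$ is idle.
\end{lemma}

\begin{proof}
By (i) and individual rationality, the two versions of the algorithm stop at
their first step, with $\alpha$ and $\beta$. Let $\nu$ be stable at a profile
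that agrees with $\succ$ outside a possibly empty set $Q$, and suppose that
$\nu(a)\succeq_a\alpha(a)$ for all $a\in Q$. We show that $\nu$ satisfies the
conditions in (iii).

A firm in $Q$ has $\nu(f)=\alpha(f)$, its best set. The other firms are
truthful, so $\Ch_f(\nu(f))=\nu(f)$ for all $f$. Now let $w\notin Q$ and
$f\in\alpha(w)\setminus\nu(w)$. Then $f\notin Q$. Since $w\in\Ch_f(W)$, we
have $w\in\Ch_f(\nu(f)\cup w)$. The pair $(f,w)$ does not block $\nu$, so
$f\notin\Ch_w(\nu(w)\cup\alpha(w))$ by (S). This choice set is therefore
contained in $\nu(w)$, and equals $\nu(w)$ by (C). Hence
$\nu(w)\succeq_w\alpha(w)$.\footnote{That the truthful workers are not harmed
is an analogue of the sisterhood theorem of Gonczarowski and Friedgut
(2013).}

So $\nu\in\{\alpha,\beta\}$. Taking $Q=\emptyset$ gives the first assertion.
In a manipulation $\nu\neq\alpha$, so $\nu=\beta$, and (ii) shows that the
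firms in $Q$ are idle.
\end{proof}

Below, a family of sets listed \emph{by size} is ranked with larger sets
first and ties broken arbitrarily.\bigskip

\noindent\textbf{Example 1 (Model I)\qquad}Let $\tau=\tau(n,m)$ and
$p=\min\{n,\lceil\sqrt m\rceil\}\geq2$. Then
\[
p-1\leq\tau\qquad\text{and}\qquad(p-1)^2<m\leq p\tau.
\]
The first two inequalities follow from $p\leq\lceil\sqrt m\rceil$. The last
is clear if $p=n$. If $p=\lceil\sqrt m\rceil$, then either $\tau\geq p$ and
$p\tau\geq p^2\geq m$, or $\tau=p-1$ and $p\tau=\tau(\tau+1)\geq m$.

Distribute the workers among \emph{cells} $W_{ij}$, where
$i,j\in\{1,\dots,p\}$ and $i\neq j$, so that
\begin{gather}
\text{at most $p-2$ cells are empty,}\label{few}\\
\sum_{j\neq i}\max\{1,|W_{ij}|\}\leq\tau\quad\text{for every }i.\label{row}
\end{gather}
If $m\leq p(p-1)$, put at most one worker in each cell. This leaves
$p(p-1)-m\leq p-2$ cells empty, and each sum in (\ref{row}) is $p-1$.
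Otherwise put one worker in every cell and add the rest subject to
(\ref{row}), which is possible since $m\leq p\tau$. The \emph{rows}
$R_i=\bigcup_jW_{ij}$ and the \emph{columns} $K_j=\bigcup_iW_{ij}$ are
nonempty by (\ref{few}), and $R_i\cap K_i=\emptyset$.

A worker in $W_{ij}$ has quota one and accepts exactly $f_1,\dots,f_p$. He
ranks $f_i$ first, $f_j$ last, and the others in any order. For $i\leq p$,
firm $f_i$ ranks
\begin{enumerate}
\item the nonempty subsets of $K_i$, by size;
\item then the single workers outside $K_i\cup R_i$, in any order;
\item then the nonempty subsets of $R_i$, by size.
\end{enumerate}
The remaining firms are idle. So $f_i$ always chooses the available members
of $K_i$. It chooses a worker of the second kind when no member of $K_i$ and
no better worker of the second kind is available. It chooses a member of
$R_i$ when nobody outside $R_i$ is available. These conditions persist when
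other workers are removed, so the profile is substitutable.\medskip

\emph{The profile is polarized}, with $\alpha(f_i)=K_i$ and
$\beta(f_i)=R_i$. Only (iii) needs proof. Let $\nu$ satisfy its conditions.
Then every worker is employed by one of $f_1,\dots,f_p$. Partition
$\{1,\dots,p\}$ as follows: $i\in A$ if $\nu(f_i)\subseteq R_i$; $i\in B$ if
$\emptyset\neq\nu(f_i)\subseteq K_i$; and $i\in M$ if $\nu(f_i)$ is a single
worker outside $K_i\cup R_i$.

Call the cell $W_{ij}$ \emph{exposed} if $i\notin A$ and $j\notin B$. A
worker in such a cell is employed by neither $f_i$ nor $f_j$. So he is the
only employee of some $f_k$ with $k\in M\setminus\{i,j\}$. In particular, the
exposed cells contain at most $|M|$ workers. The number of exposed cells is
\[
(|B|+|M|)(|A|+|M|)-|M|=|A||B|+|M|(p-1).
\]
Suppose $|M|\geq2$. Then $p\geq3$, since for $p=2$ no worker lies outside
$K_i\cup R_i$. By (\ref{few}), the exposed cells contain at least
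\[
|M|(p-1)-(p-2)=|M|+(|M|-1)(p-2)>|M|
\]
workers, which is impossible. Suppose $M=\{k\}$. The $p-1$ cells $W_{ik}$
with $i\in B$ and $W_{kj}$ with $j\in A$ are exposed. By (\ref{few}) one of
them contains a worker, and no firm can employ him. Hence $M=\emptyset$. Then
all $|A||B|$ exposed cells are empty, so $|A||B|\leq p-2$. As $|A|+|B|=p$,
either $A$ or $B$ is empty. Since every worker is employed, $\nu=\alpha$ or
$\nu=\beta$.\medskip

\emph{At most $\tau$ workers stay out of a manipulation.} Let $Q$ manipulate
$h_F$ by means of $\succ'$, and suppose $T=W\setminus Q$ is nonempty. Run the
algorithm at $\succ'$. By Lemma \ref{polar}, $f_1,\dots,f_p$ are truthful and
the outcome is $\beta$. Each worker in $T$ has an offer from his last choice
at step~1. From then on he keeps exactly one offer, from one of
$f_1,\dots,f_p$, and it never gets worse.

Let $\ell$ be the first step at which some member of $T$ has an offer from
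his first choice, and let $f_i$ be the firm making such an offer. Then
$\ell\geq2$. We count the members of $T$ according to the offers they keep at
step $\ell-1$.

Firm $f_i$ makes an offer in $R_i$ at step $\ell$, so everybody outside $R_i$
has already rejected it. Thus a worker in $T\setminus R_i$ keeps a firm that
he strictly prefers to $f_i$. That firm is neither $f_i$ nor his last choice.
A worker in $T\cap R_i$ does not keep $f_i$ either, by the definition of
$\ell$.

Now fix $j\neq i$. The offers of $f_j$ at step $\ell-1$ have one of three
forms. If they go to a subset of $R_j$, none goes to $T$, by the definition
of $\ell$. If they go to a single worker outside $K_j\cup R_j$, at most one
member of $T$ keeps $f_j$. If they go to a subset of $K_j$, a member of $T$
who keeps $f_j$ is keeping his last choice, so he belongs to
$R_i\cap K_j=W_{ij}$. In every case at most $\max\{1,|W_{ij}|\}$ members of
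$T$ keep $f_j$. By (\ref{row}), $|T|\leq\tau$. Hence $Q$ contains at least
$m-\tau$ workers.\hfill$\square$

\begin{remark}
For $n=2$ and $m=4$, this market is Example 2 of Manasero and Oviedo (2022).
Since $\kappa(n,m)=1$ in Model I for $m\leq3$, no market of that model with
fewer workers can have $h(\succ)\neq\mu_W$ without some worker being able to
manipulate alone.
\end{remark}

\noindent\textbf{Example 2 (Model II)\qquad}Let $r=\min\{n,m\}$ and read
indices modulo $r$. All agents other than $f_1,\dots,f_r$ and
$w_1,\dots,w_r$ are idle. Firm $f_i$ has quota one and the preference
\[
\succ_{f_i}:\ w_{i+1},\,w_{i+2},\,\dots,\,w_{i+r}=w_i.
\]
Worker $w_i$ ranks $\{f_i\}$ first. Next come the subsets of
$\{f_1,\dots,f_r\}\setminus f_i$ that contain $f_{i-1}$, by size, and then
its other nonempty subsets, by size. His choice from $S$ is $\{f_i\}$ if
$f_i\in S$, and $S\cap\{f_1,\dots,f_r\}$ otherwise. This is substitutable.

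The profile is polarized with $\alpha(w_i)=f_{i-1}$ and $\beta(w_i)=f_i$.
Indeed, let $\nu$ satisfy the conditions in (iii). For each $i$, either
$\nu(w_i)=\{f_i\}$ or $f_{i-1}\in\nu(w_i)$. Since $f_i$ has quota one, the
first alternative for $i$ implies it for $i+1$. So it holds for all $i$, and
$\nu=\beta$, or for none, and $\nu=\alpha$.

Suppose that a coalition manipulating $h_F$ omits at least two of
$w_1,\dots,w_r$. By Lemma \ref{polar}, $f_1,\dots,f_r$ are truthful and the
algorithm ends at $\beta$. So each omitted $w_i$ rejects $f_{i-1}$ at some
step. Consider the first step at which an omitted $w_i$ rejects one of
$f_1,\dots,f_r$. He then has an offer from $f_i$. But $f_i$ turns to $w_i$
only after all the others on its list have rejected it, and one of them is
omitted too. This contradicts the choice of the step. Hence the coalition
contains at least $r-1$ workers.\hfill$\square$\bigskip

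\noindent\textbf{Example 3 (Model III)\qquad}Let
$N=\binom{n}{\lfloor n/2\rfloor}$. List the $N$ subsets of $F$ of size
$\lfloor n/2\rfloor$, beginning with two disjoint ones, and deal them out to
the workers cyclically. Call the set $A_w$ dealt to $w$ his \emph{type}. Each
type is used at most $\lceil m/N\rceil$ times, at least two types are used,
and every firm $f$ has a nonempty set of \emph{outsiders}
$U_f=\{w:f\notin A_w\}$.

Worker $w$ ranks $A_w$ first. His other acceptable sets are the nonempty sets
that do not include $A_w$. Among them, those that include $F\setminus A_w$
come first, by size, and then the rest, by size. Firm $f$ ranks the nonempty
subsets of $U_f$ by size, and then the nonempty subsets of $W\setminus U_f$
by size. Thus
\[
\Ch_w(S)=\begin{cases}A_w&\text{if }A_w\subseteq S,\\ S&\text{otherwise,}\end{cases}
\qquad
\Ch_f(S)=\begin{cases}S\cap U_f&\text{if }S\cap U_f\neq\emptyset,\\
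S&\text{otherwise,}\end{cases}
\]
and both satisfy (S).

The profile is polarized with $\alpha(w)=F\setminus A_w$ and $\beta(w)=A_w$.
Indeed, let $\nu$ satisfy the conditions in (iii), and let
$P=\{w:\nu(w)=A_w\}$. Each $v\notin P$ has $\nu(v)\supseteq F\setminus A_v$.
If $u\in P$ and $v\notin P$ had different types, a firm
$f\in A_u\setminus A_v$ would employ both $u\notin U_f$ and $v\in U_f$, which
is not a choice set of $f$. Since at least two types are used, $P=W$ or
$P=\emptyset$. In the first case $\nu=\beta$. In the second, every firm
employs all its outsiders, hence nobody else, and $\nu=\alpha$.

Suppose that a coalition manipulating $h_F$ omits workers $u$ and $v$ of
different types. By Lemma \ref{polar}, all firms are truthful and the
algorithm ends at $\beta$. Take $f\in A_u\setminus A_v$ and
$g\in A_v\setminus A_u$. At step 1, $f$ makes an offer to $v$ and $g$ to $u$.
Worker $v$ rejects $f$ only when he has an offer from $g$, and $g$ makes that
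offer only after its outsider $u$ has rejected it. Symmetrically, $u$ rejects
$g$ only after $v$ has rejected $f$. So neither rejection occurs, and the
outcome is not $\beta$. Hence all omitted workers have the same type, and the
coalition contains at least $m-\lceil m/N\rceil$ workers.\hfill$\square$\bigskip

This completes the proof of Theorem \ref{lower}.

The violations of LAD in these markets grow with the market. One might hope
that small violations would keep coalitions small. The next example attains
the bound for two firms with a single violation of one unit.\bigskip

\noindent\textbf{Example 4 (Model I)\qquad}Let $k\geq2$, $F=\{f_1,f_2\}$ and
$W=X\cup Y$, where $X=\{x_1,\dots,x_k\}$ and $Y=\{y_1,\dots,y_k\}$. Think of
$x_j$ and $y_j$ as the two workers of trade $j$, and call a set \emph{simple}
if it has at most one worker of each trade. The workers' preferences are
\[
\succ_{x_j}:\ f_2,\,f_1,\qquad\qquad\succ_{y_j}:\ f_1,\,f_2.
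\]
Firm $f_2$ accepts all nonempty simple sets. Firm $f_1$ accepts $X$, $Y$, and
the nonempty simple sets with at most $k-1$ members. Each ranks its
acceptable sets lexicographically, so that the better of two sets contains
the first worker on whom they differ. Firm $f_1$ uses the order
$x_1,\dots,x_k,y_1,\dots,y_k$, and $f_2$ the order
$y_1,\dots,y_k,x_1,\dots,x_k$.

Firm $f_2$ chooses one worker of each available trade, $y_j$ if possible. So
its preference is substitutable and satisfies LAD. Firm $f_1$ chooses $X$
from any $S\supseteq X$, and $Y$ from $S=Y$. From any other $S$, it chooses
$w\in S$ exactly when the earlier members of $S$ represent fewer than $k-1$
trades and do not represent the trade of $w$. This condition persists when
other workers are removed. Moreover, available members of $X$ are always
chosen, and subsets of $Y$ are chosen in full. Hence (S) holds.

The number $|\Ch_{f_1}(S)|$ is $k$ if $S\supseteq X$ or $S=Y$. Otherwise it
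is the smaller of $k-1$ and the number of trades in $S$. So for
$S'\subseteq S$ the inequality $|\Ch_{f_1}(S')|\leq|\Ch_{f_1}(S)|$ can fail
only when $S'=Y$, and then only by one.

If all $2k$ workers are employed and both firms have acceptable sets, then
$f_1$ has $k$ employees, so it has $X$ or $Y$. The profile is therefore
polarized, with $\alpha(f_1)=\beta(f_2)=X$ and $\alpha(f_2)=\beta(f_1)=Y$.
Suppose that the firms, $x_j$ and $y_j$ are truthful. Then $x_j$ rejects
$f_1$ only on an offer from $f_2$, which comes only after $y_j$ has rejected
$f_2$. Likewise, $y_j$ rejects $f_2$ only after $x_j$ has rejected $f_1$. So
the algorithm does not reach $\beta$. By Lemma \ref{polar}, a coalition that
manipulates $h_F$ contains a worker of every trade, hence at least
$k=\kappa(2,2k)$ workers.\hfill$\square$\bigskip

Corollary \ref{gmt} promises a strict manipulation only when
$h(\succ)=\mu_F$. Our last example shows that in Model III this qualification
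cannot be dropped, even if coalitions of any size and from both sides are
allowed.\bigskip

\noindent\textbf{Example 5 (Model III)\qquad}Let $F=\{f_1,f_2,g_1,g_2\}$ and
$W=\{w_1,w_2,v_1,v_2\}$. For $\{i,j\}=\{1,2\}$, let
\[
\begin{array}{lll}
\succ_{f_i}:\ v_iw_i,\ v_jw_iw_j,\ v_i,\ \dots & \qquad &
\succ_{v_i}:\ f_j,\ f_i,\\[2pt]
\succ_{w_i}:\ g_if_j,\ g_jf_if_j,\ g_i,\ \dots & &
\succ_{g_i}:\ w_j,\ w_i,
\end{array}
\]
where the dots stand for the nonempty proper subsets of the second set in the
list, by size. Firm $f_i$ chooses $v_i$ and $w_i$ whenever they are
available, and chooses an available $v_j$ or $w_j$ exactly when $v_i$ is not
available. Worker $w_i$ chooses $g_i$ and $f_j$ whenever they are available,
and chooses an available $g_j$ or $f_i$ exactly when $g_i$ is not available.
So the profile is substitutable.

Let $\mu(f_i)=\{v_j,w_1,w_2\}$ and $\mu(g_i)=\{w_j\}$. This matching is
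individually rational. Every unmatched pair contains one of
$v_1,v_2,g_1,g_2$, who all have their first choices, so $\mu$ is stable.

Run the algorithm with firms proposing, at any profile where $f_1,f_2,v_1,v_2$
are truthful. Worker $v_i$ rejects $f_i$ only on an offer from $f_j$, which
comes only after $v_j$ has rejected $f_j$. So neither rejection occurs, $v_i$
ends with $f_i$, and \emph{$f_j$ never makes an offer to $w_i$}. In
particular $\mu_F\neq\mu$, so there are several stable matchings. Likewise,
if workers propose and $w_1,w_2,g_1,g_2$ are truthful, then $g_i$ never
rejects $w_i$, and \emph{$w_i$ never makes an offer to $f_i$}.

Define a stable rule by
\[
h(\succ')=\begin{cases}
\mu&\text{if }\succ'\,=\,\succ,\\
\mu_F(\succ')&\text{if }\succ'\,\neq\,\succ\text{ and }
\succ'_f\,=\,\succ_f\text{ for all }f\in F,\\
\mu_W(\succ')&\text{otherwise.}
\end{cases}
\]
Suppose that $Q$ manipulates $h$ strictly at $\succ$. Then
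$Q\subseteq\{f_1,f_2,w_1,w_2\}$. A firm $f_i\in Q$ must obtain
$\{v_i,w_i\}$, and a worker $w_i\in Q$ must obtain $\{g_i,f_j\}$. These
requirements are incompatible for $f_i$ and $w_i$, and also for $f_i$ and
$w_j$. So $Q$ lies on one side of the market. If $Q\subseteq\{w_1,w_2\}$, the
firms propose and $w_i$ does not obtain $f_j$. If $Q\subseteq\{f_1,f_2\}$,
the workers propose and $f_i$ does not obtain $w_i$. Hence no coalition
manipulates $h$ strictly at $\succ$.\hfill$\square$

\section{Concluding remarks}

Without the law of aggregate demand, the General Manipulability Theorem holds
for coalitions of $\kappa(n,m)$ workers and for no smaller number. When there
are enough firms, the workers who can be spared in the worst case number the
integer nearest to $\sqrt m$ in Model I, and just one in Models II and III.

We leave two questions open. One is the exact bound when there are more than
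two firms and only one of them violates LAD. The other is whether Example 5
has a counterpart in the many-to-one model.

\section*{References}

\begin{enumerate}
\item Aizerman, M. and Malishevski, A. (1981). ``General Theory of Best
Variants Choice: Some Aspects,'' \textit{IEEE Transactions on Automatic
Control}, \textbf{26}: 1030--1040.

\item Alkan, A. (2002). ``A Class of Multipartner Matching Markets with a
Strong Lattice Structure,'' \textit{Economic Theory}, \textbf{19}: 737--746.

\item Blair, C. (1988). ``The Lattice Structure of the Set of Stable
Matchings with Multiple Partners,'' \textit{Mathematics of Operations
Research}, \textbf{13}: 619--628.

\item de Bruijn, N. G., van Ebbenhorst Tengbergen, C. and Kruyswijk, D.
(1951). ``On the Set of Divisors of a Number,'' \textit{Nieuw Archief voor
Wiskunde}, \textbf{23}: 191--193.

\item Gale, D. and Shapley, L. (1962). ``College Admissions and the Stability
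of Marriage,'' \textit{American Mathematical Monthly}, \textbf{69}: 9--15.

\item Gale, D. and Sotomayor, M. (1985a). ``Ms.\ Machiavelli and the Stable
Matching Problem,'' \textit{American Mathematical Monthly}, \textbf{92}:
261--268.

\item Gale, D. and Sotomayor, M. (1985b). ``Some Remarks on the Stable
Matching Problem,'' \textit{Discrete Applied Mathematics}, \textbf{11}:
223--232.

\item Gonczarowski, Y. A. (2014). ``Manipulation of Stable Matchings using
Minimal Blacklists,'' \textit{Proceedings of the 15th ACM Conference on
Economics and Computation}. arXiv:1307.7477.

\item Gonczarowski, Y. A. and Friedgut, E. (2013). ``Sisterhood in the
Gale-Shapley Matching Algorithm,'' \textit{Electronic Journal of
Combinatorics}, \textbf{20}(2): P12.

\item Hatfield, J. W. and Milgrom, P. (2005). ``Matching with Contracts,''
\textit{American Economic Review}, \textbf{95}: 913--935.

\item Jaramillo, P., Kay\i, \c{C}. and Klijn, F. (2014). ``On the
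Exhaustiveness of Truncation and Dropping Strategies in Many-to-Many Matching
Markets,'' \textit{Social Choice and Welfare}, \textbf{42}: 793--811.

\item Kelso, A. and Crawford, V. (1982). ``Job Matching, Coalition Formation,
and Gross Substitutes,'' \textit{Econometrica}, \textbf{50}: 1483--1504.

\item Manasero, P. B. and Oviedo, J. (2022). ``General Manipulability Theorem
for a Matching Model,'' arXiv:2210.06549.

\item McVitie, D. G. and Wilson, L. B. (1970). ``Stable Marriage Assignment
for Unequal Sets,'' \textit{BIT}, \textbf{10}: 295--309.

\item Ndiaye, N., Norin, S. and Vetta, A. (2021). ``Descending the Stable
Matching Lattice: How Many Strategic Agents are Required to Turn Pessimality
to Optimality?,'' \textit{Symposium on Algorithmic Game Theory}, 281--295.
arXiv:2007.15748.

\item Roth, A. (1984). ``Stability and Polarization of Interests in Job
Matching,'' \textit{Econometrica}, \textbf{52}: 47--57.

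\item Sotomayor, M. (1996). ``Admission Mechanisms of Students to Colleges. A
Game-Theoretic Modeling and Analysis,'' \textit{Brazilian Review of
Econometrics}, \textbf{16}: 25--63.

\item Sotomayor, M. (2012). ``A Further Note on the College Admission Game,''
\textit{International Journal of Game Theory}, \textbf{41}: 179--193.
\end{enumerate}

\end{document}
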